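\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\begin{document}

\title{A Short Proof of the Bound on Degenerate Simplex Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
At a degenerate vertex of a linear program (LP), the simplex algorithm may change its basis many times without moving. Kukharenko and Sanit\`a proved that, for an LP in standard equality form with $n$ variables and $m$ equations, any improving feasible direction can be used to leave the vertex after at most $n-m-1$ degenerate pivots.

We prove their theorem by a one-paragraph induction on $n$. Whichever improving variable enters in a degenerate pivot, the leaving variable can be chosen so that the vertex is still non-optimal once its column is deleted. The argument also lifts the requirement that the entering variable lie in the support of the given direction.
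\end{abstract}

\section{Introduction}

The simplex algorithm~\cite{dantzig} solves an LP by passing from one feasible basis to the next, each time bringing in a variable of negative reduced cost. Such a step is a \emph{simplex pivot}, and it is \emph{degenerate} if both bases describe the same vertex. Bland's rule~\cite{bland} makes every run of degenerate pivots finite. A finite run can still be exponentially long~\cite{cunningham}, which is known as \emph{stalling}.

Cunningham~\cite{cunningham} gave rules that prevent stalling in network problems. For totally unimodular LPs, Kabadi and Punnen~\cite{kp} prevented it with the help of a given improving feasible circuit. Kukharenko and Sanit\`a~\cite{ks} extended that approach to all LPs and all improving feasible directions. Their result has since been used to construct polynomial pivot sequences on $0/1$-polytopes~\cite{sanita}. Black, Kafer and Sanit\`a~\cite{bks} obtain the same bound for reaching a prescribed shadow edge, by a longer argument that needs this edge and a compatible basis as input.

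In Section~\ref{sec:rule} we give a short proof of the main theorem of~\cite{ks}, in the following slightly stronger form.

\begin{theorem}\label{th:main}
Consider an LP $\min\{c^Tx : Ax=b,\ x\ge 0\}$ with $A\in\mathbb{R}^{m\times n}$. There is a pivot rule that, from any feasible basis of a non-optimal vertex $x$, performs at most $n-m-1$ degenerate simplex pivots before it moves to a better vertex or detects unboundedness.

Given any improving feasible direction at $x$, the rule adds $O(m)$ arithmetic operations to each simplex iteration. The entering variable may be any variable of negative reduced cost that has not left the basis in a degenerate pivot at $x$.
\end{theorem}

The proof in~\cite{ks} follows the support of an improving feasible direction $y$ through the pivots. It partitions the indices by the signs of $x$ and $y$, and shows that an entering variable exists in the support of $y$. It then treats three cases, one of which modifies $y$ and leads back to another. Finally, it shows that the non-basic support of $y$ shrinks at every pivot and cannot become empty. Our proof does not track the support. It deletes the leaving column and checks only that $x$ is still not optimal, so that the theorem itself is the induction hypothesis. This makes the partition, the special entering variable, the loop between cases and the measure of progress unnecessary.

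The ingredients are known. The update $y+\alpha z$ used below is taken from~\cite{ks}, whose argument builds on~\cite{kp}. Closest to our proof is the informal picture in~\cite[Section~2.2]{ks}, which descends through facets of decreasing dimension. Our contribution is to show that this picture, with columns counted in place of dimensions, gives a complete proof without the apparatus above. Fixing variables at zero also appears in the treatment of optimal vertices in~\cite{ks}, as face restriction in~\cite{bks}, and as locking after non-degenerate pivots in~\cite{sanita}. A second ratio test on the degenerate rows goes back at least to Wolfe~\cite{wolfe}. Fukuda and Terlaky~\cite{ft} used a known solution to steer short sequences of admissible pivots.

As a byproduct, Section~\ref{sec:sharper} derives the refined bound of~\cite[Theorem~2]{ks} from an arbitrary improving feasible direction. As in~\cite{ks}, the direction is part of the input, and finding one is in general no easier than linear programming.

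\section{Antistalling by column deletion}\label{sec:rule}

We first recall the simplex algorithm and describe the idea geometrically. The proof of Theorem~\ref{th:main} follows.

\subsection{Preliminaries}

We consider the LP
\begin{equation}\label{eq:LP}
\min\{c^Tx : Ax=b,\ x\ge 0\},
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ has rank $m$. A \emph{basis} is a set $B\subseteq[n]:=\{1,\dots,n\}$ of $m$ indices whose columns form a non-singular matrix $A_B$. We write $N:=[n]\setminus B$. The \emph{basic solution} of $B$ is given by $x_B=A_B^{-1}b$ and $x_N=0$, and $B$ is \emph{feasible} if $x\ge0$.

A vector $y$ with $Ay=0$ is an \emph{improving direction} if $c^Ty<0$. It is \emph{feasible} at $x$ if $y_i\ge0$ whenever $x_i=0$. An improving feasible direction exists exactly when $x$ is not optimal: a better feasible point $x'$ gives $y=x'-x$, and conversely $x+\varepsilon y$ is a better feasible point for small $\varepsilon>0$.

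Let $B$ be a feasible basis. The \emph{direction of} $f\in N$ is the unique vector $z$ with $Az=0$, $z_f=1$ and $z_j=0$ for $j\in N\setminus\{f\}$. The \emph{reduced cost} of $f$ is $c^Tz$. If no reduced cost is negative, then $x$ is optimal. Otherwise the simplex algorithm picks an entering index $f$ with $c^Tz<0$ and computes
\[
\theta:=\min\{x_i/|z_i| : z_i<0\}.
\]
If there is no $i$ with $z_i<0$, then $\theta=\infty$ and the LP is unbounded. Otherwise any minimizer $g$ may leave, which gives the feasible basis $(B\cup\{f\})\setminus\{g\}$ with basic solution $x+\theta z$. The pivot is degenerate if $\theta=0$. If $\theta\in(0,\infty]$, we say that the algorithm \emph{escapes} from $x$.

Call an index $i$ \emph{blocking} if $x_i=0$ and $z_i<0$. If no index is blocking, the algorithm escapes. Otherwise the pivot is degenerate, and every blocking index may leave.

Deleting a column means removing its variable from~\eqref{eq:LP}. We identify vectors of the smaller LP with vectors that are zero in the deleted coordinate. Since $x$, $z$, $c^Tz$ and $\theta$ depend only on $b$ and on the columns and costs indexed by $B\cup\{f\}$, every simplex iteration of the smaller LP is a simplex iteration of~\eqref{eq:LP} with the same $\theta$.

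\subsection{A geometric intuition}

Suppose that the algorithm proposes a blocked direction $z$, and that $y$ is an improving feasible direction. For small $\varepsilon>0$, the points $x+\varepsilon y$ and $x+\varepsilon z$ are both cheaper than $x$, and so is the whole segment between them. The first point is feasible and the second is not. The segment therefore exits the polyhedron through a constraint $x_g\ge0$ that blocks $z$. The face on which this constraint is tight contains both $x$ and the cheaper exit point. Hence $g$ may leave the basis, and we will not need it again in order to escape from $x$.

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Let $B$ be a feasible basis with basic solution $x$, and let $y$ be an improving feasible direction at $x$. We show by induction on $n$ that we can escape after at most $n-m-1$ degenerate pivots. For $n=m$ no such $y$ exists, so let $n>m$.

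As $x$ is not optimal, some $f\in N$ has negative reduced cost. Take any such $f$, with direction $z$. If no index is blocking, we escape at once. Otherwise, let $g$ be a blocking index that minimizes $y_g/|z_g|$, and set
\begin{equation}\label{eq:update}
y':=y+\alpha z,\qquad \alpha:=y_g/|z_g|\ge0 .
\end{equation}
Then $Ay'=0$, $c^Ty'\le c^Ty<0$ and $y'_g=0$. Moreover, $y'_i\ge0$ whenever $x_i=0$: this is clear if $z_i\ge0$, and it holds by the choice of $g$ if $z_i<0$. Perform the degenerate pivot in which $f$ enters and $g$ leaves, and delete column $g$. Since $y'_g=0$, the vector $y'$ is an improving feasible direction at $x$ in the resulting LP, which has $n-1$ variables. By induction, we escape after at most $n-m-2$ further degenerate pivots. This proves the bound.

The only work beyond an ordinary iteration is to select $g$ and to update the at most $m+1$ entries of $y$ on which $z$ is non-zero. This takes $O(m)$ operations. After the escape, all columns are restored. \qed
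\end{proof}

Algorithm~\ref{alg:rule} states the rule without recursion. The set $S$ holds the non-basic columns that have not been deleted.

\begin{algorithm}[ht]
\caption{Antistalling by column deletion.}\label{alg:rule}
\begin{algorithmic}[1]
\REQUIRE A feasible basis $B$, its basic solution $x$, and an improving feasible direction $y$ at $x$.
\STATE $S:=[n]\setminus B$.
\LOOP
\STATE Pick any $f\in S$ of negative reduced cost, and let $z$ be its direction.
\STATE If no index is blocking, escape along $z$ and stop.
\STATE Pick a blocking index $g$ that minimizes $y_g/|z_g|$.
\STATE $y:=y+(y_g/|z_g|)\,z$, \quad $B:=(B\cup\{f\})\setminus\{g\}$, \quad $S:=S\setminus\{f\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

For rational input, all numbers have polynomial encoding length, for the same reason as in~\cite{sanita}. Indeed, \eqref{eq:update} does not change the entries of $y$ that remain in $S$. The deleted entries are zero, and the others are given by $y_B=-A_B^{-1}A_Sy_S$.

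The rule of~\cite{ks} is the special case in which we first delete the non-basic columns with $y_j=0$, and then always pick the most negative reduced cost in $S$. The applications of that rule are therefore unaffected.

\section{Exploiting column deletion for a sharper bound}\label{sec:sharper}

A deleted variable cannot leave the basis a second time. This lets us bound the number of degenerate pivots by the degree of degeneracy of the vertex.

\begin{theorem}\label{th:sharper}
Let $B$ be a feasible basis of~\eqref{eq:LP} whose basic solution $x$ has $k$ basic variables equal to zero. Given any improving feasible direction at $x$, one can compute in strongly polynomial time a sequence of at most $\min\{n-m-1,\,k\}$ degenerate simplex pivots from $B$, followed by an escape from $x$.
\end{theorem}

\begin{proof}
Make a trial run of Algorithm~\ref{alg:rule}. It has at most $n-m-1$ degenerate pivots. Their leaving indices are distinct, and $x$ vanishes on them. If they all belong to the initial basis $B$, there are at most $k$ of them, and we accept the run.

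Otherwise, some index $g\notin B$ was deleted. The last direction $z$ of the run is improving and feasible at $x$, and $z_g=0$. Delete column $g$ permanently, restore the other columns deleted in this trial, and start again from $B$ with $y:=z$. Every failed trial removes a column outside $B$, so at most $n-m$ trials fail. Each new starting vector is the direction of an index at some basis, so it has polynomial encoding length for rational input. \qed
\end{proof}

If $b\ne0$, then $x\neq0$ and hence $k\le m-1$. This gives the bound $\min\{n-m-1,\,m-1\}$, which is proved in~\cite[Theorem~2]{ks} for directions pointing to a better vertex. Such a vertex can exist only if $b\ne0$.

These bounds are attained. Consider
\[
\min\{-u_0 : u_0\le u_1\le\dots\le u_k\le 1,\ u\ge0\}.
\]
With slack variables, this LP has $m=k+1$ and $n=2k+2$, so $n-m-1=m-1=k$. The slack basis describes the vertex $u=0$ and has $k$ basic variables equal to zero. At every better vertex, all of $u_0,\dots,u_k$ are positive and hence basic. Thus every pivot rule performs at least $k$ degenerate pivots before its first non-degenerate one.

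\section{Final remarks}

The proof of Theorem~\ref{th:main} consists of one ratio test and one induction. So does the textbook proof that a feasible solution of $Mu=q$, $u\ge0$ can be converted into a basic one. In fact, every implementation of Theorem~\ref{th:main} performs this conversion. To see this, let $M$ have full row rank and apply the theorem to
\[
\min\{-t : Mu-tq=0,\ u\ge0,\ t\ge0\}
\]
at the origin, with the direction $(u,1)$ given by the feasible solution. The escaping direction $(u',t')$ is non-negative and has $t'>0$. Up to scaling, it is the only linear dependence among the columns in its support. The columns in the support of $u'$ are therefore independent, and $u'/t'$ is a basic feasible solution. This suggests that little is left to remove from the proof.

The bound of Theorem~\ref{th:main} holds for every way of selecting the entering variable from $S$, including steepest edge, even when that variable lies outside the support of $y$. It would be interesting to know whether this freedom helps to control the edge along which the algorithm escapes, a question raised in~\cite{ks} and answered for shadow edges in~\cite{bks}.

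\end{document}
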